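\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calX}{\mathcal X}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\IA}{\mathit{IA}}
\DeclareMathOperator{\Var}{Var}

\title{Asymptotic optimality for the multi-class shared queue\\ with many lanes or unrestricted order of service}
\author{Claude}
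\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study admission and scheduling control of a critically loaded multi-class G/G/1 queue with finite variances, unobserved task sizes and a shared buffer of order $\sqrt n$. Asymptotically optimal policies are known when each class forms one first-in-first-out lane. We assign the class-$i$ tasks at random to $K^n_i$ lanes, each with diverging arrival rate, where $K^n_i/\sqrt n\to c_i\in[0,\infty]$. We also allow a class to be served in any order. In all these regimes we find the limit of the optimal discounted cost and construct policies that approach it. Apart from one case in which it is zero, the limit is the value of a Harrison--Taksar problem whose holding cost is given by an explicit recursion involving the whole service time distributions. It equals the known one-lane value for all cost coefficients if and only if every class has either $o(\sqrt n)$ lanes or service times that are new better than used in expectation. The results hold for every compact, convex, downward closed buffer constraint with nonempty interior.
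\end{abstract}

\section{Introduction}

We consider a single server that processes $I$ classes of tasks stored in a finite buffer. A decision maker (DM) accepts or rejects each arrival and allocates the effort of the server, so as to minimize discounted holding and rejection costs. In heavy traffic this queueing control problem is approximated by a Brownian control problem. The latter reduces to the one-dimensional free boundary problem of Harrison and Taksar \cite{HT}. Denote its value by $V(x_0)$.

Atar and Shifrin \cite{AS} proved that $V(x_0)$ is an asymptotic lower bound for a convex buffer constraint, and attained it for dedicated buffers. Shifrin \cite{Shi} treated the shared buffer. His main theorem gives policies whose limiting cost exceeds $V(x_0)$ by arbitrarily little, and which store at most two classes at a time. Later work addresses the moderate deviation regime \cite{AC} and model uncertainty \cite{Coh}. In all these papers there is a fixed number of queues, each served in order of arrival. Only boundedly many tasks are then partially served, so at the diffusion scale a slot occupied by class $i$ holds one mean service time of work.

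We remove this restriction. Class $i$ is split at random into $K^n_i$ \emph{lanes}, each with diverging arrival rate, and the order of arrival has to be respected only within a lane. A class may also be free of any order constraint. One lane per class is the model of \cite{Shi}. For Poisson arrivals, the model with many lanes is again that of \cite{Shi}, but with a number of classes that grows with $n$ and with $I$ distinct sets of class parameters. In a cloud server, the lanes are the tenants or sessions whose requests must be executed in order.

With many lanes the DM can begin a task, discover that it is long, and leave it in the buffer. Such a task holds more work per slot than a fresh one, but it blocks its lane. Theorem~\ref{thm} resolves this trade-off under the second moment assumptions of \cite{Shi}. If $K^n_i/\sqrt n\to c_i$, the optimal cost converges to a value $V^c(x_0)\le V(x_0)$. This value is obtained by letting $x$ units of class-$i$ buffer content hold $x+\Psi_i(x)$ mean service times of work, where
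\[
\Psi_i(x)=\begin{cases}0,&c_i=0,\\ \inf_{s>0}\{sx+c_ig_i(s)\},&0<c_i<\infty,\\ \psi_i^*x,&c_i=\infty\text{ or no order constraint.}\end{cases}
\]
Here $1+\psi^*_i$ is the supremum of the mean residual service time divided by the mean, and $g_i$ is given by the scalar recursion \eqref{rec}. If $c_i=\psi^*_i=\infty$ for some $i$, the limit is zero. The theorem has the following consequences.
\begin{itemize}
\item The bound $V(x_0)$ of \cite{Shi} remains optimal if each class has $o(\sqrt n)$ lanes or has $\psi^*_i=0$. In every other case our policy does strictly better for some holding costs. It does so whenever a class stored by the one-lane solution has $c_i>0$ and $\psi_i^*>0$ (Corollary~\ref{cor1}).
\item When the limit is positive, state space collapse holds under every asymptotically optimal (AO) sequence of controls. The two-class structure, however, can fail when the number of lanes is of order $\sqrt n$ (Corollary~\ref{cor2}).
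\item With one lane per class, $V(x_0)$ is approached without preemption or processor sharing. This holds for every compact, convex, downward closed buffer constraint with nonempty interior, which includes the box of \cite{AS} and the simplex of \cite{Shi}.
\end{itemize}
We prove convergence only and give no rate.

The use of attained service in scheduling is classical. In the M/G/1 queue with an infinite buffer, the Gittins index policy minimizes the mean queue length \cite{Git}. Aalto, Ayesta and Righter \cite{AAR} showed that non-preemptive service is optimal there exactly for distributions that are new better than used in expectation (NBUE), which is the condition $\psi^*_i=0$. For heavy traffic results on such policies see \cite{SGH}. These works have no finite buffer, admission control or lanes, and we know of no earlier treatment of the transition at $\sqrt n$ lanes.

Several of our tools are borrowed. Rejection from the class with the least $r_i\mu_i$ comes from \cite{PKH,AS}, and tracking a minimizing curve at a distance from the buffer limit comes from \cite{AS,Shi}. Recursion \eqref{rec} is the backward induction of optimal stopping \cite{CRS}. Our bound on the work stored in a lane is in the spirit of the dual method for optimal stopping \cite{Rog}, with a convexification akin to ironing \cite{Mye}. Test functions corrected by residual interarrival times appear in \cite{BDM}.

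\medskip\noindent{\it Notation.}
We write $\|x\|=\sum_i|x_i|$, and $e^{(i)}$ for the standard basis of $\R^I$. For a path $y$, $\|y\|_T$ is the supremum norm and $\bar w_T(y;\Delta)$ the modulus of continuity on $[0,T]$. Constants $C$ do not depend on $n$ and may change from line to line. The symbol $o_P(1)$ denotes convergence to zero in probability, and ``w.h.p.'' means with probability tending to one. The superscript $n$ on processes is usually omitted.

Section~\ref{s2} defines the model. Sections~\ref{s3} and~\ref{s4} formulate the limit problem and give its solution. Section~\ref{s5} constructs the policy, and Section~\ref{s6} states and proves the main theorem.

\section{Queueing and diffusion models}\label{s2}

For $i=1,\dots,I$ let $\IA_i$ and $S_i$ be strictly positive random variables with mean one and finite variance. In the $n$-th system, class-$i$ tasks arrive according to a renewal process $A^n_i$ whose interarrival times are copies of $\IA_i/\la^n_i$. Each task has a \emph{size}, which is a copy of $S_i$. Its \emph{age} starts at zero and grows at rate $\mu^n_i$ times the fraction of effort it receives. It departs when its age reaches its size. We assume
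\[
\la^n_i=n\la_i+\sqrt n\hat\la_i+o(\sqrt n),\qquad \mu^n_i=n\mu_i+\sqrt n\hat\mu_i+o(\sqrt n),\qquad \sum_i\rho_i=1,
\]
where $\la_i,\mu_i>0$ and $\rho_i=\la_i/\mu_i$. Put $\theta_i=1/\mu_i$, $\theta^n_i=n/\mu^n_i$ and
\[
\bar m=\sum_i\theta_i(\hat\la_i-\rho_i\hat\mu_i),\qquad \bar\sigma^2=\sum_i\la_i\theta_i^2(\Var\IA_i+\Var S_i).
\]
We assume $\bar\sigma>0$.

Let $X_i(t)$ be the number of class-$i$ tasks present at time $t$, and $Z_i(t)$ the number rejected by time $t$. Set $\hat X=X/\sqrt n$ and $\hat Z=Z/\sqrt n$. The buffer is a compact convex set $\calX\subset\R^I_+$ with nonempty interior. It is downward closed: $0\le x'\le x\in\calX$ implies $x'\in\calX$. The shared buffer is $\{x\ge0:\|x\|\le b\}$. Fix $d>0$ with $[0,d]^I\subset\calX$. The vector $X(0)$ is deterministic, $\hat X(0)\in\calX$ and $\hat X(0)\to x_0$. The initial tasks have age zero, and we count them as admitted at time zero in a fixed order.

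Each class is either \emph{ordered} or \emph{unrestricted}. Every task of an ordered class $i$, including the initial ones, carries a label $\ell\in\{1,\dots,K^n_i\}$, drawn with probability $p^n_{i\ell}$. The tasks with a given label form a lane, and only the oldest task of a lane, its \emph{head}, may be served. We assume
\begin{equation}\label{lanes}
n\min_\ell p^n_{i\ell}\to\infty,\qquad K^n_i/\sqrt n\to c_i\in[0,\infty].
\end{equation}
In an unrestricted class any task may be served, and we set $c_i=\infty$. All interarrival times, sizes and labels are independent.

\begin{definition}[Admissible control]
A control accepts or rejects each task on arrival. It divides at most one unit of effort among the tasks that may be served, with preemption allowed. It is admissible if $\hat X(t)\in\calX$ for all $t$, and its decisions are measurable nonanticipating functions of the observed arrivals, labels and departures and of an independent random seed. We denote the filtration of these observations by $\{\calF_t\}$.
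\end{definition}

Given $\al>0$ and $h,r\in(0,\infty)^I$, the cost and the value are
\[
J^n(U^n)=\EE\int_0^\infty e^{-\al t}\,[h\cdot\hat X(t)\,dt+r\cdot d\hat Z(t)],\qquad V^n=\inf_{U^n}J^n(U^n).
\]

Let $\bar F_i(a)=\PP(S_i>a)$. When $\bar F_i(a)>0$, define the \emph{excess} of a task of age $a$ by
\[
\psi_i(a)=\EE[S_i-a\mid S_i>a]-1,\qquad\text{and let}\qquad \psi^*_i=\sup_a\psi_i(a).
\]
Since $\psi_i(0)=0$, we have $\psi^*_i\in[0,\infty]$. Let $\hat E_i(t)$ be $n^{-1/2}$ times the total excess of the class-$i$ tasks present. The scaled workload is
\[
W(t)=n^{-1/2}\sum_i\theta^n_i\sum_{\text{class-$i$ tasks present}}(\text{size}-\text{age}).
\]
Let $\hat A_i(t)=n^{-1/2}(A^n_i(t)-\la^n_it)$. Let $\hat S_i(t)$ be $n^{-1/2}$ times the sum of $(\text{size}-1)$ over the class-$i$ tasks admitted by time $t$. Let $Y(t)$ be $\sqrt n$ times the effort left unused by time $t$. With $m^n=\sqrt n(\sum_i\la^n_i/\mu^n_i-1)\to\bar m$, we have
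\[
W=\theta^n\cdot\hat X(0)+\xi+Y-\theta^n\cdot\hat Z,\qquad \xi(t)=\theta^n\cdot(\hat A(t)+\hat S(t))+m^nt.
\]
The DM observes neither $W$ nor $\xi$, but does observe the right-continuous process
\begin{equation}\label{obs}
\tilde\xi=\theta^n\cdot(\hat X+\hat E-\hat X(0)+\hat Z)-Y.
\end{equation}
The error is $D:=\xi-\tilde\xi=W-\theta^n\cdot(\hat X+\hat E)$.

The history up to time $t$ depends on the size of a task still present only through the fact that this size exceeds the age. This gives the following property.
\begin{itemize}
\item[(CI)] Given $\calF_t$, the sizes of the tasks present are independent, and a class-$i$ task of age $a$ has the law of $S_i$ given $S_i>a$.
\end{itemize}

\begin{lemma}\label{lemD}
Under any sequence of admissible controls and for every $T$, one has $\sup_{t\le T}\EE D(t)^2\to0$ and $\|D\|_T=o_P(1)$. Moreover, $\xi$ and $\tilde\xi$ are $C$-tight.
\end{lemma}

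\begin{proof}
The sizes of the admitted class-$i$ tasks, listed in order, are i.i.d. The number admitted in an interval is at most the number of arrivals in it. Hence $\xi$ is $C$-tight by Donsker's theorem and its renewal version.

Let $\tau\le T$ be a stopping time with finitely many values. By (CI), $D(\tau)$ is conditionally a sum of independent centered terms. At most $C\sqrt n$ tasks are present, so for every $M$,
\[
\EE D(\tau)^2\le\frac Cn\,\EE\sum_{\text{present at }\tau}\text{size}^2\le\frac{CM^2}{\sqrt n}+C\sum_i\EE[S_i^2;S_i>M].
\]
By right continuity and Fatou's lemma, this bound extends to all $\{\calF_{t+}\}$-stopping times $\tau\le T$. Thus $\EE D(\tau)^2\to0$ uniformly in $\tau$.

Fix $\eta>0$ and a grid $(t_j)$ of mesh $\Delta$ in $[0,T]$. Let
\[
\tau_j=t_{j+1}\wedge\inf\{t\ge t_j:|\tilde\xi(t)-\tilde\xi(t_j)|>2\eta\}.
\]
W.h.p., $|D|<\eta/2$ at all the times $t_j$ and $\tau_j$. If also $\bar w_T(\xi;\Delta)\le\eta$, then $|\tilde\xi(\tau_j)-\tilde\xi(t_j)|<2\eta$. This forces $\tau_j=t_{j+1}$ for all $j$, and so $\|D\|_T\le4\eta$. Letting $n\to\infty$ and then $\Delta\to0$ gives $\|D\|_T=o_P(1)$. The $C$-tightness of $\tilde\xi$ follows.
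\end{proof}

\section{The Brownian control problem}\label{s3}

By Lemma~\ref{lemD}, the workload is close to $\theta^n\cdot(\hat X+\hat E)$. To formulate the limit problem we need to know how large $\hat E_i$ can be for a given $\hat X_i$.

\subsection{The work stored in a lane}

In this subsection we fix a class and drop its index. For $z\ge0$ let
\[
\Lambda(z)=\sup_a\bar F(a)(\psi(a)-z)^+.
\]
For $s>0$ define
\begin{equation}\label{rec}
u_0=0,\qquad z_j=sj+u_{j-1},\qquad u_j=u_{j-1}+\Lambda(z_j),\qquad g(s)=\lim_{j\to\infty}u_j.
\end{equation}
One may think of $u_j$ as the best expected payoff from serving a lane of $j$ fresh tasks and stopping at will. The payoff is the excess of the head minus $s$ for each task left. Set
\[
\Psi^c(x)=\inf_{s>0}\{sx+cg(s)\}\quad(0\le c<\infty),\qquad \Psi^\infty(x)=\psi^*x.
\]

Since $\bar F(a)(\psi(a)-z)=\EE[S-a-1-z;S>a]$, we have $\Lambda(z)\le\EE(S-z)^+$. Therefore
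\[
\bar F(a)(\psi(a)-s)^+\le u_1\le g(s)\le\sum_{j\ge1}\EE(S-sj)^+\le\frac{\EE S^2}{2s}.
\]
Also, $g(s)=0$ for $s>\psi^*$. For $c<\infty$ and every age $a$, it follows that
\begin{equation}\label{bounds}
\psi(a)^+\min\{x,c\bar F(a)\}\le\Psi^c(x)\le\min\big\{\psi^*x,\ (2cx\,\EE S^2)^{1/2}\big\},
\end{equation}
with the convention $\infty\cdot0=0$. Thus $\Psi^c$ is concave, nondecreasing and continuous on $\R_+$, and $\Psi^c(0)=0$.

The next lemma is used for the lower bound on the cost.

\begin{lemma}\label{lemK}
There is a random variable $\kappa\ge0$, defined jointly with $S$, such that $\EE\kappa^2<\infty$,
\[
\EE(\kappa-z)^+=\Lambda(z)\quad(z\ge0),\qquad \EE[\kappa\mid S>a]\ge\psi(a)\quad\text{whenever }\bar F(a)>0.
\]
\end{lemma}

\begin{proof}
The function $\Lambda$ is convex, nonincreasing, $1$-Lipschitz and vanishes at infinity. Hence $\PP(\kappa>z)=-\Lambda'(z+)$ defines a law on $\R_+$ with $\EE(\kappa-z)^+=\Lambda(z)$. Moreover $\EE\kappa^2=2\int_0^\infty\Lambda\le\EE S^2$.

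Realize $S$ and $\kappa$ as nondecreasing functions of one uniform variable. Given $a$, there is $z\ge0$ such that $\kappa\ge z$ on $\{S>a\}$ and $\kappa\le z$ off this event. Then
\[
\EE[\kappa-z;S>a]=\Lambda(z)\ge\bar F(a)(\psi(a)-z).\qedhere
\]
\end{proof}

For the upper bound we use threshold rules. A \emph{rule} is a sequence $\pi=(a_1\le\dots\le a_L)$ in which each $a_q$ is either $\infty$ or an age with $\bar F(a_q)>0$. We set $a_q=\infty$ for $q>L$, so $L$ may always be increased. The \emph{null rule} has all $a_q=\infty$.

Given sizes $S^{(1)},\dots,S^{(L)}$, let
\[
Q^\pi=\max\{q:S^{(q)}>a_q\},\qquad E^\pi=\psi(a_{Q^\pi}),
\]
with $Q^\pi=E^\pi=0$ if there is no such $q$. Let $q_\pi$ and $y_\pi$ be their means when the sizes are i.i.d. A \emph{mixture} $\varpi$ is a finitely supported probability on rules, and $q_\varpi,y_\varpi$ are the corresponding averages.

A \emph{$\pi$-step} adds one fresh task to the tail of a lane. It then serves the lane until the lane is empty or the head has age at least $a_q$, where $q$ is the current number of tasks.

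\begin{lemma}\label{lemR}
\begin{enumerate}
\item[(i)] Start from any state and perform $L$ consecutive $\pi$-steps. Then the number of tasks and the total excess are $Q^\pi$ and $E^\pi$, where $S^{(j)}$ is the size of the $j$-th most recently added task.
\item[(ii)] $g(s)=\sup_\pi(y_\pi-sq_\pi)$.
\item[(iii)] Let $0<c<\infty$ and $b,\eta>0$. There are finitely many rules and a Lipschitz map $y\mapsto\varpi(y)$ from $[0,\Psi^c(b)]$ to their mixtures, such that $\varpi(0)$ is the null rule and
\[
|cy_{\varpi(y)}-y|\le\eta,\qquad cq_{\varpi(y)}\le x+\eta\quad\text{whenever }y\le\Psi^c(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q\le L$ be the final number of tasks. Count positions from the most recently added task, so that the position of a task never decreases. The thresholds are nondecreasing, so the task now in position $j\le L$ has been served only at ages below $a_j$. For $j>q$ this task is complete, and hence $S^{(j)}\le a_j$. If $q\ge1$, the head has age exactly $a_q$ and is incomplete, and hence $S^{(q)}>a_q$.

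(ii) Conditioning on the oldest task shows that $y_\pi-sq_\pi=v_L$, where $v_0=0$ and
\[
v_j=v_{j-1}+\bar F(a_j)\big(\psi(a_j)-sj-v_{j-1}\big).
\]
The last term is read as zero if $a_j=\infty$. The right side is nondecreasing in $v_{j-1}$, so $v_j\le u_j$ by induction.

Conversely, fix $L$ and a finite set of ages that contains $\infty$ and near-maximizers for $\Lambda(z_1),\dots,\Lambda(z_L)$. Choose $a_1,a_2,\dots,a_L$ successively from this set so as to maximize $v_j$. In this way $v_L$ can be made arbitrarily close to $u_L$. It remains to check that the $a_j$ are nondecreasing. Since $sj+v_{j-1}$ increases strictly in $j$, the maximizers have $\bar F(a_j)$ nonincreasing. Among ages with the same positive value of $\bar F$, only the smallest can be a maximizer. Hence $a_1\le\dots\le a_L$.

(iii) Let $\phi(q)=\sup\{y_\varpi:q_\varpi\le q\}$. This function is nonnegative, concave and nondecreasing, and it is finite by (ii). Let $s_0\ge0$ be a supergradient at $q>0$. By (ii), $g(s)\le\phi(q)-s_0q$ for all $s>s_0$. Hence $\Psi^c(cq)\le c\phi(q)$. Mixing with the null rule, we can therefore approximate any $y\in[0,\Psi^c(x)]$ arbitrarily well by numbers $cy_\varpi$ with $cq_\varpi\le x$.

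The function $x(y)=\min\{x:\Psi^c(x)\ge y\}$ is continuous on $[0,\Psi^c(b)]$. Choose such mixtures for the pairs $(x(y),y)$, with $y$ in a fine grid, and interpolate linearly.
\end{proof}

\subsection{The reduced problem}

Call the system \emph{degenerate} if $c_i=\psi^*_i=\infty$ for some $i$. In that case set $V^c(x_0)=0$. Otherwise write $\Psi_i=\Psi_i^{c_i}$ and define
\begin{equation}\label{hbar}
\omega(x)=\sum_i\theta_i\big(x_i+\Psi_i(x_i)\big),\qquad \bx=\max_\calX\omega,\qquad \bar h(w)=\min\{h\cdot x:x\in\calX,\ \omega(x)\ge w\}.
\end{equation}
The function $\omega$ is concave and continuous, with $\omega(0)=0$. So $\bar h$ is convex and lower semicontinuous on $[0,\bx]$, and hence continuous. It vanishes only at $0$, so it is strictly increasing. We add a superscript $c$ to these objects when needed. Let $\bar r=\min_ir_i\mu_i$, attained at $i^*$.

Let $B$ be a Brownian motion started at zero, with drift $\bar m$ and variance $\bar\sigma^2$. The reduced problem is to choose nonanticipating, nonnegative, nondecreasing processes $\bar Y,\bar Z$ that keep $\bar X=w+B+\bar Y-\bar Z$ in $[0,\bx]$ and minimize
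\begin{equation}\label{rcost}
\EE\int_{[0,\infty)}e^{-\al t}\,[\bar h(\bar X(t))\,dt+\bar r\,d\bar Z(t)].
\end{equation}
Denote its value by $\bar V(w)$, and set $V^c(x_0)=\bar V(\theta\cdot x_0)$. For $c=0$ we have $\omega(x)=\theta\cdot x$, and $V^0(x_0)$ is the value $V(x_0)$ of \cite{AS,Shi}.

\section{The Harrison--Taksar free boundary problem}\label{s4}

Let $\Gamma_{[0,\beta]}$ be the Skorohod map on $[0,\beta]$. It sends a path to the reflected path and the lower and upper boundary terms, and it is continuous for uniform convergence on compacts \cite{KLRS}. Let $\bar J_\beta(w)$ be the cost \eqref{rcost} of $(\bar X,\bar Y,\bar Z)=\Gamma_{[0,\beta]}(w+B)$. On $[0,\beta]$ it solves
\[
\tfrac12\bar\sigma^2f''+\bar mf'-\al f+\bar h=0,\qquad f'(0)=0,\quad f'(\beta)=\bar r,
\]
and above $\beta$ it has slope $\bar r$. In particular it is continuous in $(\beta,w)$ for $\beta>0$. We use the following result of \cite{HT}; see also \cite[Proposition 2.2]{AS}.

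\begin{proposition}\label{propHT}
Let $\bar h$ be continuous, convex and strictly increasing on $[0,\bx]$, with $\bar h(0)=0$. Then $\bar V\in C^2[0,\bx]$, and
\[
0\le\bar V'\le\bar r,\qquad \tfrac12\bar\sigma^2\bar V''+\bar m\bar V'-\al\bar V+\bar h\ge0.
\]
Moreover, $\bar V=\bar J_{\bx^*}$ for some $\bx^*\in(0,\bx]$.
\end{proposition}

\subsection*{A numerical example}

Let $S=1/2$ with probability $0.9$ and $S=11/2$ with probability $0.1$. Then $\psi^*=\psi(1/2)=4$ and $\Lambda(z)=0.1(4-z)^+$. Recursion \eqref{rec} gives $g(s)=\max_{k\ge0}(y_k-sq_k)$, where
\[
y_k=4(1-0.9^k),\qquad q_k=0.1\sum_{j=1}^kj\,0.9^{k-j}.
\]
The $k$-th rule serves each task up to age $1/2$. If the task is unfinished, it is left in place as long as its lane holds at most $k$ tasks. The function $\Psi^c$ is the least concave majorant of the points $(cq_k,cy_k)$.

With a single class, $\bar h^0(w)=h\mu w$ and $\bar h^\infty(w)=h\mu w/5$. In the second case the same buffer also holds five times as much work.

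\section{A nearly optimal policy}\label{s5}

If $c_i=\infty$, we first replace $c_i$ by a large finite number $c'$. For an ordered class, we merge all lanes numbered $\lceil c'\sqrt n\rceil$ or more into one. For an unrestricted class, we draw labels uniformly from $\lceil c'\sqrt n\rceil$ values. This preserves \eqref{lanes} and only adds constraints on the order of service. So in this section all classes are ordered and all $c_i$ are finite.

The policy has parameters $\eps\in(0,1)$, $\eta\in(0,\eps)$, $T$ and $R$, chosen in this order. Put
\[
\varrho=\varrho_n=\big(n\min_{i,\ell}p^n_{i\ell}\big)^{-1/4}.
\]
Then $\varrho\to0$ and $\varrho\ge n^{-1/4}$.

\subsubsection*{The target}

The set $\calK=\{(x,y):x\in\calX,\ 0\le y_i\le\Psi_i(x_i)\text{ for all }i\}$ is convex and contains the origin. A minimizer $x$ in \eqref{hbar} has $\omega(x)=w$, since otherwise it could be scaled down. Interpolate linearly between the points $(x,(\Psi_i(x_i))_i)$ over a fine grid of values of $w$. This gives a continuous curve $\gamma=(\gamma^x,\gamma^y):[0,\bx^*]\to\calK$ with
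\begin{equation}\label{curve}
\theta\cdot(\gamma^x(w)+\gamma^y(w))=w,\qquad h\cdot\gamma^x(w)\le\bar h(w)+\eps.
\end{equation}

Let $\beta=(1-\eps)\bx^*$, $w_1=(1-\eps)\theta\cdot x_0$ and $\chi(t)=\min\{1,t/\sqrt\varrho\}$. From the observed process \eqref{obs}, the DM computes
\begin{align}
(\varphi,\tilde Y,Z^\circ)&=\Gamma_{[0,\beta]}\big((w_1\wedge\beta)+\tilde\xi\big),\qquad \tilde Z=Z^\circ+(w_1-\beta)^+\chi,\label{ref}\\
(\tilde X,\tilde E)&=(1-\eps)\Big[(1-\chi)\,(x_0,0)+\chi\,\gamma\Big(\frac{\varphi}{1-\eps}\Big)\Big].\label{target}
\end{align}
The target $(\tilde X,\tilde E)$ lies in $(1-\eps)\calK\subset\calK$.

\subsubsection*{Rejection policy}

Let $Z^p$ be $\theta^n_{i^*}/\sqrt n$ times the number of \emph{planned} rejections. A class-$i^*$ arrival at time $t$ is a planned rejection if $Z^p(t-)<\tilde Z(t-)$. Any other arrival is admitted unless it does not fit in the buffer, in which case its rejection is \emph{forced}. Write $Z^f=\theta^n\cdot\hat Z-Z^p$.

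\subsubsection*{Service policy}

For each class with $c_i>0$, take the map $\varpi_i$ of Lemma~\ref{lemR}(iii), with $b=\max_{\calX}x_i$. We use a common $L$ for all the rules. At time $t$, divide $(0,1]$ into consecutive intervals, one for each rule, with lengths given by $\varpi_i(\tilde E_i(t))$. Lane $\ell$ is assigned the rule whose interval contains $\ell/K^n_i$. If $\Psi_i\equiv0$, and in particular if $c_i=0$, all lanes are assigned the null rule.

Admitted tasks, including the initial ones, are at first marked \emph{unreleased}. The mark is only bookkeeping: these tasks occupy the buffer and are counted in $X$. Class $i$ is \emph{eligible} if it has an unreleased task and $\hat X_i\ge\tilde X_i$.

Decisions are taken at time zero, at the end of each step, and at arrivals that find the server idle. If no class is eligible, the server idles. Otherwise it takes the first eligible class and releases its oldest unreleased task. It then performs, at full effort, the corresponding $\pi$-step on the released tasks of that task's lane. Here $\pi$ is the rule assigned to the lane when the step begins.

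This respects the order within lanes. Between steps a lane holds at most $L$ released tasks, and their ages lie in a fixed finite set.

\subsubsection*{Termination}

Let $\tau=T\wedge\inf\{t:\theta^n\cdot\hat Z(t)\ge R\}$. From time $\tau$ on, the policy alternates between two phases. In a \emph{clearing} phase it rejects all arrivals and works until the system is empty. In an \emph{open} phase it admits all arrivals and serves them in order of arrival, until an arrival does not fit.

\begin{remark}
If all $\Psi_i$ vanish, the policy serves one task at a time and never interrupts it. This is the case when there is one lane per class.
\end{remark}

\section{Asymptotic optimality and state space collapse}\label{s6}

\begin{theorem}\label{thm}
Under the assumptions of Section~\ref{s2}, the following hold for every $c\in[0,\infty]^I$.
\begin{enumerate}
\item[(i)] Every sequence of admissible controls satisfies $\liminf_nJ^n(U^n)\ge V^c(x_0)$.
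\item[(ii)] For each $\delta>0$, the parameters $c',\eps,\eta,T,R$ can be chosen so that the policy of Section~\ref{s5} satisfies $\limsup_nJ^n(U^n)\le V^c(x_0)+\delta$.
\end{enumerate}
Consequently $V^n\to V^c(x_0)$, and a diagonal sequence of these policies is AO.
\end{theorem}

\subsection{The lower bound}

Part (i) is trivial in the degenerate case, which we exclude in this subsection. Passing to a subsequence, we may assume that $J^n(U^n)$ is bounded. Then $\EE\|\hat Z(T)\|$ is bounded for each $T$.

The main step is to show that no such control can store more work than $\omega(\hat X)$. The proof has to allow for controls that protect a blocked lane by rejecting its arrivals.

\begin{lemma}\label{lemC}
For every $T$, $\displaystyle\int_0^T\EE\big(W(t)-\omega(\hat X(t))\big)^+dt\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemD}, it suffices to show that $\int_0^T\EE(\hat E_i-\Psi_i(\hat X_i))^+dt\to0$ for each $i$. If $c_i=\infty$, the integrand is zero. So fix a class with $c_i<\infty$ and drop its index. By Dini's theorem, $\Psi$ is approximated uniformly on compacts by minima of finitely many functions $sx+cg(s)$. It is therefore enough to prove that, for fixed $s>0$,
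\begin{equation}\label{goal}
\int_0^T\EE\big(\hat E(t)-s\hat X(t)-n^{-1/2}Kg(s)\big)^+dt\to0.
\end{equation}

Attach to each arriving task an unobserved variable $\kappa$, coupled to its size as in Lemma~\ref{lemK}, independently over tasks. Property (CI) extends to the pairs $(\text{size},\kappa)$. Let $F_\ell(t)=\psi(a)-sq$ if lane $\ell$ holds $q\ge1$ tasks and its head has age $a$. Let $F_\ell(t)=0$ if the lane is empty. Then $\hat E-s\hat X=n^{-1/2}\sum_\ell F_\ell$.

Let $\kappa_{\ell j}(t)$ be the variable of the $j$-th most recent task admitted to lane $\ell$, or zero if there is none. We claim that
\begin{equation}\label{dual}
F_\ell(t)\le\EE\Big[\sum_{j\ge1}(\kappa_{\ell j}(t)-z_j)^+\,\Big|\,\calF_t\Big].
\end{equation}
This is clear for an empty lane. Otherwise, the tasks in positions $j<q$ have age zero, so together they contribute $\sum_{j<q}\Lambda(z_j)=u_{q-1}$. The head contributes at least $\psi(a)-z_q=\psi(a)-sq-u_{q-1}$. The remaining terms are nonnegative, and \eqref{dual} follows.

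Fix an integer $M$. Call the lane \emph{clean} at time $t$ if none of its last $M$ arrivals was rejected. This event belongs to $\calF_t$. Define three quantities.
\begin{itemize}
\item $\Theta_\ell(t)$ is the sum of the first $M$ terms in \eqref{dual}, formed with the most recent \emph{arrivals} to the lane, whether admitted or not.
\item $\Theta'_\ell(t)=\sum_{j>M}(\kappa_{\ell j}(t)-z_j)^+$.
\item $\kappa^*_\ell(t)$ is the largest $\kappa$ among the arrivals to the lane up to time $t$, or zero if there are none.
\end{itemize}
For a clean lane we use \eqref{dual}. For any other lane we use $F_\ell\le\EE[\kappa^*_\ell\mid\calF_t]$, which follows from Lemma~\ref{lemK}. Thus
\begin{equation}\label{split}
F_\ell\le\EE\big[\Theta_\ell+\Theta'_\ell1_{\rm clean}+\kappa^*_\ell1_{\rm not\ clean}\,\big|\,\calF_t\big].
\end{equation}

The variables $\Theta_\ell(t)$ do not depend on the control. Given the arrival times and labels, they are independent, with means at most $g(s)$ and variances at most $M\EE\kappa^2$. Hence
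\begin{equation}\label{t1}
\EE\Big(\sum_\ell\Theta_\ell(t)-Kg(s)\Big)^+\le(KM\EE\kappa^2)^{1/2}=o(\sqrt n).
\end{equation}

Let $N_\ell$ be the number of tasks with label $\ell$ up to time $T$, including the initial ones. Let $Z_{(\ell)}\le N_\ell$ be the number of them that are rejected. We have $\EE N_\ell^2\le C(np_\ell)^2$. The last two terms inside \eqref{split} are constant between arrivals to the lane. The time from such an arrival, or from time zero, to the next one has mean $1/(\la^np_\ell)$. It is independent of the past, including the variables $\kappa$ drawn so far.

A clean interval follows an admission. So each task occupies each position $j$ during at most one clean interval, and
\begin{equation}\label{t2}
\EE\int_0^T\Theta'_\ell1_{\rm clean}\,dt\le\frac{\EE N_\ell}{\la^np_\ell}\sum_{j>M}\Lambda(z_j)\le C(g(s)-u_M).
\end{equation}
Each rejection makes at most $M$ intervals unclean. So for every $\zeta>0$,
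\begin{equation}\label{t3}
\EE\int_0^T\kappa^*_\ell1_{\rm not\ clean}\,dt\le\frac{M\,\EE[Z_{(\ell)}\kappa^*_\ell(T)]}{\la^np_\ell}
\le CM\Big(\zeta\,\EE Z_{(\ell)}+\frac{\EE[N_\ell\,\kappa^*_\ell(T)^2]}{\zeta\,(np_\ell)^2}\Big).
\end{equation}
Since $\EE\kappa^2<\infty$, the expected maximum of $k$ independent copies of $\kappa^2$ is $o(k)$. Also, $N_\ell$ is independent of the $\kappa$'s. By \eqref{lanes}, the last fraction in \eqref{t3} therefore tends to zero uniformly in $\ell$.

Now sum \eqref{split} over the $K=O(\sqrt n)$ lanes and apply Jensen's inequality and \eqref{t1}--\eqref{t3}. The upper limit of the integral in \eqref{goal} is at most
\[
C(g(s)-u_M)+CM\zeta\sup_n\EE\|\hat Z(T)\|.
\]
Let $\zeta\to0$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Let $w_0=\theta\cdot x_0$ and $\delta>0$. There is a function $f\in C^3(\R)$, with bounded derivatives of orders one to three, such that
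\[
0\le f'\le\bar r,\qquad f(w_0)\ge\bar V(w_0)-\delta,\qquad k:=\al f-\bar mf'-\tfrac12\bar\sigma^2f''\le\bar h\ \text{ on }[0,\bx].
\]
Indeed, by Proposition~\ref{propHT}, the function $(1-\zeta)\bar V(w)+\zeta\bar rw/2-C\zeta$ satisfies all these inequalities strictly on $[0,\bx]$ for large $C$ and small $\zeta$. It can then be smoothed and extended to $\R$.

The function $w\mapsto\max_{[0,w]}k$ is Lipschitz and nondecreasing, and it is at most $\bar h$ on $[0,\bx]$. Therefore
\begin{equation}\label{kW}
k(W)\le\bar h(\omega(\hat X))+C(W-\omega(\hat X))^+.
\end{equation}

Fix $T>1$. Let $R_i(t)$ be the time from $t$ to the next class-$i$ arrival, and set
\[
W'=W-n^{-1/2}\sum_i\theta^n_i\la^n_iR_i.
\]
Second moments are finite, so the largest of the sizes and of the variables $\IA_i$ drawn by time $T$ is $o(\sqrt n)$ in $L^2$. Hence $\|W'-W\|_T$ and the largest jump of $W'$ on $[0,T]$ tend to zero in $L^2$.

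Between arrivals, $dW'=m^ndt+dY$. We treat simultaneous arrivals one at a time. At an admitted class-$i$ arrival, $W'$ jumps by $\theta^n_i(S-\IA)/\sqrt n$. Here the new size $S$ and the next interarrival variable $\IA$ are independent of the past and of the admission decision. By Taylor's formula, the conditional mean of the jump of $f(W')$ is
\[
\frac1n\Big(\frac{\theta_i^2}2(\Var\IA_i+\Var S_i)\,f''(W')+o(1)\Big),
\]
where $W'$ is evaluated before the jump and the error is uniform. At a rejected arrival, the conditional mean is at least $-\bar r\theta^n_i/\sqrt n$. This is at least the displayed expression minus $(r_i+o(1))/\sqrt n$.

We next replace sums over arrivals by integrals. Let $t_j$ be the class-$i$ arrival times and let $G(t)=e^{-\al t}f''(W(t))$. For $t\le T$, independence gives
\[
\frac1{\la^n_i}\EE\sum_{t_j\le t}G(t_j-)=\EE\sum_{t_j\le t}G(t_j-)(t_{j+1}-t_j)=\EE\int_0^tG(u)\,du+o(1).
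\]
For the last equality, bound the error by the longest interarrival time multiplied by $C$ plus the total variation of $G$ on $[0,T]$. In $L^2$ these two factors are $o(n^{-1/2})$ and $O(\sqrt n)$.

Expanding $e^{-\al t}f(W'(t))$ and dropping the nonnegative term in $dY$, we obtain, uniformly in $t\le T$,
\[
\EE\int_0^te^{-\al u}[k(W)\,du+r\cdot d\hat Z]\ge f(w_0)-e^{-\al t}\big(f(0)+\bar r\,\EE W(t)\big)-o(1).
\]
By Lemma~\ref{lemC}, for large $n$ there is $t\in[T-1,T]$ with $\EE W(t)\le\bx+1$. Use this $t$, and apply \eqref{kW} and Lemma~\ref{lemC}. Letting $n\to\infty$, $T\to\infty$ and $\delta\to0$ gives
\begin{equation}\label{lower}
\liminf_n\EE\int_0^\infty e^{-\al t}\big[\bar h(\omega(\hat X))\,dt+r\cdot d\hat Z\big]\ge V^c(x_0).
\end{equation}
Since $\bar h(\omega(x))\le h\cdot x$ on $\calX$, part (i) follows.
\end{proof}

\subsection{The upper bound}

We assume first that all $c_i$ are finite, and apply the policy of Section~\ref{s5}. All pathwise estimates below are uniform over $t\le\tau$.

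By Lemma~\ref{lemD}, the continuity of the Skorohod map and the fact that $\varrho/\sqrt\varrho\to0$,
\begin{equation}\label{slow}
\bar w_T\big((\tilde X,\tilde E,\tilde Z);2\varrho\big)=o_P(1).
\end{equation}
Up to time $\tau$, both $\hat X$ and $\hat Z$ are bounded. Hence the numbers of class-$i$ tasks that have arrived, been admitted and been released by time $t$ are each
\begin{equation}\label{count}
n\la_it+O_P(\sqrt n).
\end{equation}
Note that $n\varrho/\sqrt n\to\infty$. Let $\hat P_i$ be $n^{-1/2}$ times the number of released class-$i$ tasks present.

\begin{lemma}\label{lemL}
W.h.p., $|\hat E_i(t)-\tilde E_i(t)|\le2\eta$ and $\hat P_i(t)\le\tilde X_i(t)+2\eta$ for all $i$ and all $t\le\tau$.
\end{lemma}

\begin{proof}
We first dispose of the task in service. On $\{a<S_i\}$, the quantity $1+\psi_i(a)$ is bounded by the martingale $\EE[S_i\mid S_i\wedge a,1_{\{S_i\le a\}}]$. By Doob's inequality, $\sup_{a<S_i}|\psi_i(a)|$ is square integrable. Its maximum over $O_P(n)$ tasks is thus $o_P(\sqrt n)$. So the task in service contributes $o_P(1)$ to $\hat E_i$. This proves the lemma when $\Psi_i\equiv0$.

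Now let $c_i>0$ and write $K=K^n_i$. Every lane not in service has bounded excess and at most $L$ released tasks. Any $o(K)$ lanes may therefore be ignored. For $t\le\varrho$ we have $\tilde E_i\le C\sqrt\varrho$. All but $o(K)$ lanes have then used only the null rule, and the claims hold. It remains to treat $t>\varrho$.

List the admitted class-$i$ tasks in order. Admission ignores the label and size of the arriving task, so these form an i.i.d.\ sequence, which we extend indefinitely. For a lane $\ell$, a rule $\pi$ and $k\ge1$, compute $(Q^\pi_\ell(k),E^\pi_\ell(k))$ from the last $L$ sizes with label $\ell$ among the first $k$ tasks. If there are fewer than $L$, complete them with independent copies of $S_i$.

Given the labels, these pairs are bounded and i.i.d.\ over $\ell$, with mean $(q_\pi,y_\pi)$. By Hoeffding's inequality, their sum over an interval of lanes deviates from its mean by more than $n^{1/3}$ with probability at most $C\exp(-n^{1/6}/C)$. Hence w.h.p.\ there is no such deviation for any interval of lanes, any of our rules and any $k\le Cn$.

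Divide the first $Cn$ tasks into $O(1/\varrho)$ blocks of length $\lfloor n\la_i\varrho/4\rfloor$. By Chebyshev's inequality, a given label occurs fewer than $L$ times in a given block with probability at most $C/(n\varrho p^n_{i\ell})\le C\varrho^3$. By Markov's inequality, the fraction of such labels is $o_P(1)$ uniformly over the blocks.

By \eqref{count}, w.h.p.\ the steps performed within $(t-\varrho,t]$ cover a whole block, for every $t\in(\varrho,\tau]$. By \eqref{slow} and the Lipschitz property of $\varpi_i$, all but $o_P(K)$ lanes keep the same rule throughout $(t-\varrho,t]$. Let $k$ be the number of tasks released by time $t$. Lemma~\ref{lemR}(i) shows that all but $o_P(K)$ lanes are in the state $(Q^\pi_\ell(k),E^\pi_\ell(k))$, where $\pi$ is their current rule. Summing over the lanes gives
\[
(\hat P_i(t),\hat E_i(t))=c_i\,(q_\varpi,y_\varpi)+o_P(1),\qquad\varpi=\varpi_i(\tilde E_i(t)).
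\]
Since $\tilde E_i\le\Psi_i(\tilde X_i)$, Lemma~\ref{lemR}(iii) completes the proof.
\end{proof}

\begin{lemma}\label{lemT}
If $\eta/\eps$ is small enough, then w.h.p.\ $\|\hat X-\tilde X\|_\tau\le C\eps$ and $Z^f(\tau)\le C\eps$, where $C$ does not depend on $\eps,\eta,T,R$. Moreover, $\|Z^p-\tilde Z\|_\tau=o_P(1)$.
\end{lemma}

\begin{proof}
By construction, $Z^p\le\tilde Z+Cn^{-1/2}$. Given $t$, let $u\le t$ be the time of the last class-$i^*$ arrival that was not a planned rejection, or $u=0$ if there is none. Then $Z^p(t)\ge\tilde Z(u-)$, where $\tilde Z(0-)=0$. By \eqref{count}, w.h.p.\ $t-u\le\varrho$. The last assertion now follows from \eqref{slow}.

Similarly, let $u\le t$ be the time at which the last class-$i$ step began, or $u=0$. Then $\hat X_i(u)\ge\tilde X_i(u)-o(1)$, and at most $L+1$ class-$i$ tasks depart in $(u,t]$. Again $t-u\le\varrho$ w.h.p., so
\begin{equation}\label{below}
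\hat X_i\ge\tilde X_i-o_P(1).
\end{equation}

By \eqref{curve}--\eqref{target},
\[
\theta\cdot(\tilde X+\tilde E)-(w_1+\tilde\xi+\tilde Y-\tilde Z)=(1-\chi)\big((w_1\wedge\beta)-\varphi\big).
\]
The right side is $o_P(1)$, because it vanishes for $t\ge\sqrt\varrho$ and $\varphi$ is $C$-tight with $\varphi(0)=w_1\wedge\beta$. Define
\[
H=\eps\,\theta\cdot x_0+Y-\tilde Y-Z^f.
\]
Compare the last identity with \eqref{obs}, and use Lemma~\ref{lemL} and the estimate on $Z^p$. We find that w.h.p.
\begin{equation}\label{H}
|H-\theta\cdot(\hat X-\tilde X)|\le3\|\theta\|\eta.
\end{equation}

Suppose the server idles at time $t$. At the last decision no class was eligible, so each class had $\hat X_i<\tilde X_i$ or $\hat X_i=\hat P_i$. There has been no arrival since. By Lemma~\ref{lemL}, \eqref{slow} and \eqref{count}, w.h.p.\ this implies $\hat X_i(t)\le\tilde X_i(t)+3\eta$ for all $i$. By \eqref{H}, $H(t)\le\eta':=6\|\theta\|\eta$. Now $H$ can increase only through $Y$, which is continuous and grows only during idleness. Consequently
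\begin{equation}\label{mono}
H(t)\le\max\{H(u),\eta'\},\qquad u\le t\le\tau.
\end{equation}
Taking $u=0$ gives $H\le C\eps$. Together with \eqref{below} and \eqref{H}, this bounds $\|\hat X-\tilde X\|_\tau$.

Finally, suppose a forced rejection occurs at time $t$. We have $\tilde X\in(1-\eps)\calX$ and $(1-\eps)\calX+[0,d\eps]^I\subset\calX$, and $\calX$ is downward closed. So some coordinate of $\hat X(t-)-\tilde X(t-)$ is at least $d\eps-n^{-1/2}$. If $\eta/\eps$ is small, \eqref{below} and \eqref{H} give $H(t-)>\eta'$. By \eqref{mono}, $H>\eta'$ on all of $[0,t)$. The server has therefore not idled before $t$, and
\[
Z^f(t-)\le\eps\,\theta\cdot x_0-H(t-)\le\eps\,\theta\cdot x_0.
\]
Applying this to the last forced rejection in $[0,\tau]$ proves the bound on $Z^f(\tau)$.
\end{proof}

\begin{lemma}\label{lemF}
The expected cost incurred after time $\tau$ is at most $C'\EE e^{-\al\tau}+o(1)$, where $C'$ may depend on the rules but not on $T$ or $R$.
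\end{lemma}

\begin{proof}
The holding cost rate is bounded, so only rejections need attention. Given the past at a stopping time, the mean number of arrivals in the next $u$ time units is at most $C(1+nu)$. These arrivals are conditionally independent of the sizes of the tasks present. So the conditional expected cost of a clearing phase is at most $C$ times one plus its expected initial workload.

When the phase begins there are $O(\sqrt n)$ tasks. All except the one in service have bounded conditional mean residual size. The task in service has size at most $\sqrt n+\text{size}\cdot1_{\{\text{size}>\sqrt n\}}$. Each task is cleared at most once, so the second term contributes at most $C\sqrt n\sum_i\EE[S_i;S_i>\sqrt n]=o(1)$ to the total discounted cost. Apart from this term, each clearing phase has bounded conditional expected cost.

It remains to find $t_1>0$ such that, for large $n$, each open phase lasts at least $t_1$ with conditional probability at least $1/2$. The expected discounted number of clearing phases is then at most $C\EE e^{-\al\tau}$.

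An open phase starts empty and ends with at least $d\sqrt n-1$ tasks of some class. All but one of these are unserved, and they are consecutive arrivals of that class. If the phase ends within time $t_1$, its final workload is therefore at least $d\min_i\theta_i-o_P(1)$. On the other hand, the workload is at most the largest upward increment of $\xi$ during the phase. After its first arrival in the phase, each class has a fresh renewal process and fresh sizes, and before that arrival $\hat A_i+\hat S_i$ decreases. By Donsker's theorem, the largest upward increment within time $t_1$ is below $d\min_i\theta_i/2$ with conditional probability at least $3/4$, if $t_1$ is small and $n$ is large. These estimates are uniform in the past.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Suppose first that all $c_i$ are finite. Define $\xi^\circ$ like $\xi$, but with $\hat S_i(t)$ summed over the first $\lfloor n\la_it\rfloor$ terms of the i.i.d.\ list of admitted sizes. This list is independent of the arrival processes, so $\xi^\circ\Rightarrow B$. By \eqref{count} and Lemma~\ref{lemD}, $\|\tilde\xi-\xi^\circ\|_\tau=o_P(1)$.

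The cost incurred on $[0,\tau]$ is bounded by a constant. By Lemma~\ref{lemT}, \eqref{curve} and the identity $r_{i^*}=\bar r\theta_{i^*}$, w.h.p.\ it is at most
\[
\int_0^\tau e^{-\al t}\Big[\bar h\Big(\frac\varphi{1-\eps}\Big)dt+\bar r\,dZ^\circ\Big]+\bar r(w_1-\beta)^++C\eps.
\]
Replacing $\tilde\xi$ by $\xi^\circ$ in \eqref{ref} changes this expression by $o_P(1)$, as one sees by integrating the $dZ^\circ$ term by parts. After this replacement, increase the upper limit from $\tau$ to $T$. Weak convergence and the uniform continuity of $\bar h$ show that the expected cost on $[0,\tau]$ has upper limit at most $\bar J_\beta(w_1)+o_\eps(1)$. Here $o_\eps(1)\to0$ as $\eps\to0$, uniformly in $\eta,T,R$. Also, $\bar J_\beta(w_1)\to\bar J_{\bx^*}(\theta\cdot x_0)=V^c(x_0)$ as $\eps\to0$.

Let $\bar Z$ be the upper boundary term of $\Gamma_{[0,\beta]}(w_1+B)$. The same comparison gives
\[
\limsup_n\PP(\tau<T)\le\PP(\bar Z(T)\ge R-C).
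\]
By Lemma~\ref{lemF}, the cost after $\tau$ is made arbitrarily small by taking $T$ and then $R$ large. This proves (ii) for finite $c$.

For general $c$, let $c'$ also denote the vector in which the infinite entries of $c$ are replaced by $c'$. It remains to show that $\limsup_{c'\to\infty}V^{c'}(x_0)\le V^c(x_0)$.

Suppose the system is not degenerate, and let $\zeta\in(0,1)$. By \eqref{bounds}, $\omega^{c'}\ge(1-\zeta)\omega^c$ on $\calX$ for large $c'$. Hence $\bx^{c'}\ge(1-\zeta)\bx^c$ and $\bar h^{c'}((1-\zeta)w)\le\bar h^c(w)$. In the $c'$ problem, reflect at $1-\zeta$ times the free boundary point of the $c$ problem. Letting $\zeta\to0$ gives the claim.

If the system is degenerate, \eqref{bounds} shows that $\bx^{c'}\to\infty$ and that $\bar h^{c'}\to0$ uniformly on compacts. So $\limsup_{c'}V^{c'}(x_0)$ is at most the rejection cost of reflecting at any fixed level $\beta$. This cost tends to zero as $\beta\to\infty$.
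\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor1}
One has $V^c(x_0)\le V^0(x_0)$, with equality if every class has $c_i=0$ or $\psi^*_i=0$.

Suppose instead that $c_i>0$ and $\psi^*_i>0$ for some $i$, and let $\bx^*$ be the free boundary point for $c=0$. If $x_i>0$ for some minimizer $x$ in the definition of $\bar h^0(w)$, with $0<w\le\bx^*$, then $V^c(x_0)<V^0(x_0)$. In particular, this holds if class $i$ minimizes $h_j\mu_j$.
\end{corollary}

\begin{proof}
The degenerate case is clear, since $V^0(x_0)>0$. Otherwise $\omega^c\ge\omega^0$, with equality under the stated condition by \eqref{bounds}. This gives the first assertion.

For the second, \eqref{bounds} gives $\omega^c(x)>w$. Scaling $x$ down shows that $\bar h^c(w)<\bar h^0(w)$. By continuity, the strict inequality holds on a subinterval of $[0,\bx^*]$. The Brownian motion reflected on $[0,\bx^*]$ spends positive expected discounted time in this subinterval, so $V^c(x_0)<V^0(x_0)$. If class $i$ minimizes $h_j\mu_j$, then $w\mu_ie^{(i)}$ is a minimizer for small $w$.
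\end{proof}

Let $\calM=\{x\in\calX:h\cdot x=\bar h(\omega(x))\}$ be the set of all minimizers in \eqref{hbar}.

\begin{corollary}\label{cor2}
Suppose the system is not degenerate. Every sequence of admissible controls with $J^n(U^n)\to V^c(x_0)$ satisfies
\[
\EE\int_0^\infty e^{-\al t}\,{\rm dist}(\hat X(t),\calM)\,dt\to0.
\]
If $0<c_i<\infty$ and $\psi^*_i=\infty$, then $x_i>0$ for every nonzero $x\in\calM$.
\end{corollary}

\begin{proof}
The function $h\cdot x-\bar h(\omega(x))$ is continuous and nonnegative on the compact set $\calX$, and it vanishes exactly on $\calM$. By \eqref{lower}, its expected discounted integral along $\hat X$ tends to zero. This gives the first claim.

For the second, \eqref{bounds} shows that $\Psi_i(t)/t\to\infty$ as $t\downarrow0$. Let $x\in\calX$ be nonzero with $x_i=0$. Choose $d'\in(0,d]$ with $h_id'<h\cdot x$, and set $x'=(1-t)x+td'e^{(i)}\in\calX$. Then $h\cdot x'<h\cdot x$. For small $t>0$,
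\[
\omega(x')\ge(1-t)\omega(x)+\theta_i\Psi_i(td')\ge\omega(x).
\]
Hence $x\notin\calM$.
\end{proof}

For example, suppose that all sizes are lognormal and that $0<c_i<\infty$ for all $i$. Then every nonzero point of $\calM$ has all $I$ classes present. With one lane per class and a shared buffer, two classes suffice \cite{Shi}.

\section{Conclusion}

The one-dimensional workload problem and the $r\mu$ rejection rule remain valid when a class is split into many lanes or served in any order, except in the degenerate case, where the cost vanishes. What changes is the amount of work that a given buffer content can hold. With $o(\sqrt n)$ lanes this amount is determined by the mean service time. With many more than $\sqrt n$ lanes it is determined by the largest mean residual service time. At the scale $\sqrt n$ it is given by recursion \eqref{rec}. The analysis relies on \eqref{lanes}; lanes that receive only boundedly many tasks per unit of time are not covered.

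\end{document}
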